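\documentclass[twocolumn,aps]{revtex4}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\cK}{\mathcal{K}}
\newcommand*{\cS}{\mathcal{S}}
\newcommand*{\tr}{\mathrm{tr}}
\newcommand*{\eps}{\varepsilon}

\begin{document}
\title{Confidence Polytopes from a Volume Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum state tomography reconstructs a state from finitely many measurements, so its result is meaningful only together with an error bar. The confidence polytopes of Wang, Scholz and Renner provide such error bars for any state and any sample size. Here we prove their validity by comparing volumes. The data that cause a facet to exclude the true state correspond to points in certain boxes of a unit cube. Sliding the walls of these boxes enlarges each of them at least by the inverse of the permitted error probability, and they still fit into the cube. This is the whole argument. It uses no concentration inequality, no calculus, and no property of the relative entropy other than its definition.
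\end{abstract}

\maketitle

\section{Introduction}

The aim of \emph{Quantum State Tomography (QST)} is to learn an unknown state $\rho$ by measuring copies of it. Since the number of copies is finite, the data cannot single out $\rho$. What they can provide is a \emph{confidence region}, i.e., a data-dependent set of states that contains $\rho$ with a prescribed probability, whatever $\rho$ may be. Such regions have been built from likelihood functions~\cite{ChristandlRenner,Blume12}, from vector concentration inequalities~\cite{deGois} and, more recently, in a form that remains valid while data are being collected~\cite{Cumitini}.

A particularly direct construction, due to Wang, Scholz and Renner~\cite{WSR}, assigns one linear constraint to each measurement outcome. The resulting \emph{confidence polytopes} have been extended to process tomography~\cite{Kiktenko} and compared numerically with other regions~\cite{Almeida}. Currently, there are two routes to their validity. The original one passes through \emph{Clopper-Pearson intervals}~\cite{ClopperPearson}. A shorter one treats each facet by an argument familiar from learning theory~\cite{Langford,LS,Foong}. Both need the \emph{Chernoff-Hoeffding bound}~\cite{Chernoff,Hoeffding}, followed by a monotonicity estimate that turns this tail bound into a statement about the position of the facet.

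In this paper, we replace these two steps by one comparison of volumes in the unit cube (see Fig.~\ref{fig:cube}). The equation that fixes the position of a facet turns out to say precisely that a certain box grows by the inverse of the error probability when its walls are moved. The proof takes three short paragraphs and quotes no other result.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=2.8]
  \fill[gray!35] (0,0) rectangle (1,1);
  \fill[white] (0,0) rectangle (0.8,0.8);
  \draw (0,0) rectangle (1,1);
  \draw (0.8,0) -- (0.8,1);
  \draw (0,0.8) -- (1,0.8);
  \draw[dashed] (0.9,0) -- (0.9,0.9) -- (0,0.9);
  \node[below] at (0.79,0) {$y$};
  \node[below] at (0.91,0) {$p$};
  \node[above] at (0.5,1) {(a)};
  \draw[->,thick] (1.1,0.5) -- (1.4,0.5);
  \begin{scope}[shift={(1.5,0)}]
    \fill[gray!35] (0,0) rectangle (1,1);
    \fill[white] (0,0) rectangle (0.5,0.5);
    \draw (0,0) rectangle (1,1);
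    \draw (0.5,0) -- (0.5,1);
    \draw (0,0.5) -- (1,0.5);
    \node[below] at (0.5,0) {$x$};
    \node[above] at (0.5,1) {(b)};
  \end{scope}
\end{tikzpicture}
\caption{{\bf The proof for two measurement rounds.} A random point of the square represents the experiment, and each coordinate below $p$ counts as one occurrence of outcome~$i$. In (a), the points for which the $i$th facet excludes the true state lie beyond the dashed line, hence in the shaded boxes. In (b), the cuts have been moved from $y$ to $x$. Each shaded box has grown by a factor of at least $1/\eps_i$, so the shaded area in (a) is at most $\eps_i$. The values drawn are $x=0.5$, $y=0.8$, $p=0.9$ and $\eps_i=0.64$.}
\label{fig:cube}
\end{figure}

Section~\ref{sec_construction} recalls the construction and states its validity as Theorem~\ref{main}, which is proved in Appendix~\ref{appA}. Section~\ref{sec_memory} notes that the same argument applies to sources with memory. In Section~\ref{sec_comparison} we compare it with the earlier proofs and identify what it borrows from them, and Section~\ref{sec_discussion} contains closing remarks.

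\section{Construction and Validity of the Polytopes} \label{sec_construction}

Let $\cS(\cH_d)$ be the set of density operators on a $d$-dimensional Hilbert space. In each of $n$ independent rounds, a copy of $\rho\in\cS(\cH_d)$ is measured with a Positive-Operator Valued Measure (POVM) $\{E_1,\dots,E_k\}$, so that outcome $i$ occurs with probability $\tr(E_i\rho)$. We write $n_i$ for the number of rounds with outcome $i$, and $\mathbf{n}=(n_1,\dots,n_k)$.

The facets are positioned by means of the binary relative entropy
\begin{align*}
  D(x\|y)=x\log\frac{x}{y}+(1-x)\log\frac{1-x}{1-y} \ ,
\end{align*}
where logarithms are natural, $0\log 0=0$ and $0^0=1$. For a count $m<n$ and $0<\eps_i<1$, let $\delta(m,\eps_i)$ be the positive root of
\begin{align} \label{eq_root}
  D\Bigl(\frac{m}{n}\,\Big\|\,\frac{m}{n}+\delta\Bigr)=-\frac{1}{n}\log\eps_i \ .
\end{align}
For $m=n$ there is no positive root, and we put $\delta(n,\eps_i)=0$. Like any other nonnegative value, this makes the corresponding constraint below hold for all states.

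\begin{theorem}[Wang, Scholz and Renner~\cite{WSR}] \label{main}
Let $\eps_1,\dots,\eps_k>0$ have sum $\eps<1$, and set
\begin{align*}
  \Gamma_i(m)&=\Bigl\{\sigma\in\cS(\cH_d):\, \tr(E_i\sigma)\leq\frac{m}{n}+\delta(m,\eps_i)\Bigr\} \ ,\\
  \Gamma(\mathbf{n})&=\bigcap_{i}\Gamma_i(n_i) \ .
\end{align*}
Then, for every POVM, every $n\geq 1$ and every $\rho\in\cS(\cH_d)$,
\begin{align*}
  \mathrm{Pr}[\rho\in\Gamma(\mathbf{n})]\geq 1-\eps \ .
\end{align*}
\end{theorem}

\begin{proof} See Appendix~\ref{appA}. \end{proof}

The idea is to read~\eqref{eq_root} as a statement about volumes. With $x=\frac{m}{n}$ and $y=x+\delta(m,\eps_i)$, multiplying it by $n$ and exponentiating gives
\begin{align} \label{eq_volumes}
  \Bigl(\frac{x}{y}\Bigr)^{m}\Bigl(\frac{1-x}{1-y}\Bigr)^{n-m}=\frac{1}{\eps_i} \ .
\end{align}
In words, a box with $m$ sides of length $y$ and $n-m$ sides of length $1-y$ grows by the factor $1/\eps_i$ when $y$ is replaced by~$x$. This is all that the proof needs to know about $\delta$.

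\section{Using the Cube for Sources with Memory} \label{sec_memory}

The true state enters the proof only through the inequality $\tr(E_i\rho)>y$. It therefore does no harm if the state changes from round to round, as long as this inequality persists. Guarantees of this kind are usually derived from supermartingales (see, e.g.,~\cite{Wills}). Here one obtains the following from the same boxes.

\begin{corollary} \label{mainc}
Let $\cK\subseteq\cS(\cH_d)$ be nonempty and compact. Suppose that the state $\rho_t$ measured in round $t$ is an element of $\cK$, chosen as an arbitrary function of the earlier outcomes. Then, with probability at least $1-\eps$, each of the sets $\Gamma_i(n_i)$ intersects $\cK$.
\end{corollary}

\begin{proof} See Appendix~\ref{appA}. \end{proof}

For example, if a single facet cuts off all separable states, this is evidence for entanglement even when the source has memory. The corollary concerns each facet separately, and does not assert that the polytope as a whole intersects $\cK$.

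\section{Comparison to Earlier Proofs} \label{sec_comparison}

Write $p=\tr(E_i\rho)$, let $m$ be the largest count at which the $i$th facet excludes $\rho$, and let $x$ and $y$ be as in~\eqref{eq_volumes}.

The proof in~\cite{WSR} introduces a second region, defined by exact binomial tails. It shows that this region lies inside $\Gamma(\mathbf{n})$ by quoting the Chernoff-Hoeffding bound at $y$ and using the sign of the derivative of $p^j(1-p)^{n-j}$. It then establishes the coverage of the second region by summing over multinomial outcomes. The later treatment in~\cite{Kiktenko} refers to this proof.

The shortest earlier proof that we know of is obtained by applying the classical confidence bound for a coin~\cite{Langford,LS,Foong} to each outcome. It can be condensed to
\begin{align} \label{eq_standard}
  \mathrm{Pr}[n_i\leq m]\leq e^{-nD(x\|p)}\leq e^{-nD(x\|y)}=\eps_i \ ,
\end{align}
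where each inequality needs its own argument. The first is the Chernoff-Hoeffding bound. Among its proofs (see~\cite{Mulzer} for a survey), the most economical is the likelihood-ratio or encoding argument of Chen~\cite{Chen} and of Morin, Mulzer and Reddad~\cite{MMR}, which compares the weights that coins of bias $x$ and $p$ give to each sequence of tosses. The second inequality requires showing that $D(x\|\cdot)$ increases on $(x,1)$, usually by differentiation or convexity. Finally, the ratio of the weights has a vanishing denominator at $p=1$, which calls for a separate case or convention.

In the cube, the intermediate quantity $D(x\|p)$ never appears. The only comparison is between $x$ and $y$, where the ratio equals $1/\eps_i$ by definition, and $p$ is dealt with by the inclusion $[0,y)\subset[0,p)$. Thus the second estimate in~\eqref{eq_standard} disappears, together with the exceptional case, and the first becomes the observation that disjoint boxes in the unit cube have total volume at most one. The theorem is elementary, so this saving is necessarily small in length. Its effect is that no analytic estimate remains.

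The individual ingredients are not new. The union bound, the choice of a largest count and the idea of working at the facet rather than at $p$ are present in~\cite{WSR}. Generating coins of all biases from the same uniform variables is the standard monotone coupling~\cite{Lindvall}, and the growth of the boxes is the likelihood-ratio argument of~\cite{Chen,MMR} in geometric form. Our contribution is to combine them into a single picture, which we have not found in the literature.

\section{Discussion} \label{sec_discussion}

The validity of a confidence polytope comes down to the fact that a set which can be enlarged by a factor $1/\eps_i$ inside the unit cube has volume at most $\eps_i$. The picture also shows where the construction is conservative. For $m=0$ there is one shaded box, which grows to fill the cube, so its volume is exactly $\eps_i$. For $m>0$, some boxes grow more than necessary and part of the cube stays unshaded. Choosing $y$ instead so that the shaded volume equals $\eps_i$ gives the exact Clopper-Pearson facet, for which the first two paragraphs of the proof already suffice.

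Nothing in the argument depends on the dimension, on informational completeness, or on a relation between different $E_i$. It therefore applies equally to the additional facets that are obtained in~\cite{WSR} by grouping outcomes, provided that each facet receives its share of $\eps$.

\onecolumngrid
\appendix

\section{Proofs of the Theorem and the Corollary} \label{appA}

\noindent {\it Proof of Theorem~\ref{main}.}
By the union bound, it suffices to show that $\mathrm{Pr}[\rho\notin\Gamma_i(n_i)]\leq\eps_i$ for each $i$. Let $m$ be the largest count with $\rho\notin\Gamma_i(m)$; if there is none, the probability is zero. Since $\Gamma_i(n)$ contains all states, $m<n$. Hence
\begin{align*}
  x=\frac{m}{n} \ , \qquad y=x+\delta(m,\eps_i) \ , \qquad p=\tr(E_i\rho) \qquad \text{satisfy} \qquad 0\leq x<y<p\leq 1 \ .
\end{align*}

The count $n_i$ is distributed as the number of coordinates below $p$ of a uniformly random point in the cube $[0,1)^n$, so we may generate it in this way. Cut every axis at $y$ into a lower side $[0,y)$ and an upper side $[y,1)$. This divides the cube into $2^n$ boxes. Shade those that have at most $m$ lower sides. If $\rho\notin\Gamma_i(n_i)$, then at most $m$ coordinates are below $p$, hence at most $m$ are below $y$, and the point lies in a shaded box. So $\mathrm{Pr}[\rho\notin\Gamma_i(n_i)]$ is at most the shaded volume.

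Now slide all cuts from $y$ down to $x$. Lower sides shrink by the factor $\frac{x}{y}<1$ and upper sides grow by the factor $\frac{1-x}{1-y}>1$. The volume of a shaded box, with $j\leq m$ lower sides, is therefore multiplied by
\begin{align*}
  \Bigl(\frac{x}{y}\Bigr)^{j}\Bigl(\frac{1-x}{1-y}\Bigr)^{n-j}\;\geq\;\Bigl(\frac{x}{y}\Bigr)^{m}\Bigl(\frac{1-x}{1-y}\Bigr)^{n-m}\;=\;e^{nD(x\|y)}\;=\;\frac{1}{\eps_i} \ .
\end{align*}
The boxes are still disjoint and inside the unit cube. Before the slide, the shaded volume was thus at most $\eps_i$.
\qed

\bigskip

\noindent {\it Proof of Corollary~\ref{mainc}.}
Fix $i$ and let $\rho\in\cK$ minimise $\tr(E_i\rho)$. Then $\Gamma_i(n_i)$ misses $\cK$ exactly when $\rho\notin\Gamma_i(n_i)$. Define $m$, $y$, $p$ and the shaded boxes for this $\rho$ as above (again, if there is no such $m$, the event is impossible). To generate round $t$, divide $[0,1)$ into consecutive intervals of lengths $\tr(E_\ell\rho_t)$, starting with $\ell=i$, and report the interval that contains the $t$th coordinate of the random point. This reproduces the experiment, because that coordinate is independent of the earlier ones. Since $\tr(E_i\rho_t)\geq p>y$, every coordinate below $y$ yields outcome $i$. If $\Gamma_i(n_i)$ misses $\cK$, then $n_i\leq m$, so the point lies in a shaded box. This has probability at most $\eps_i$, and summing over $i$ completes the proof.
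\qed

\end{document}
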